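# The Computational Price of Robust Distribution Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary replaces an $\varepsilon$-fraction of $n$ samples from a distribution $P$ on $\mathbb R^d$ and moves the others by $\rho$ on average. We ask how well a polynomial-time learner can recover the $k$-dimensional projections of $P$ in Wasserstein distance when $P$ is sub-Gaussian with unknown mean and covariance. For each $m\ge1$, we give a convex program that reweights $\tilde O(d^m)$ samples and, for all $k$ at once, adds only
$$O_m\big(\varepsilon\sqrt k+k^{\lceil m/2\rceil/2m}\varepsilon^{1-1/2m}+\rho\big)$$
to the error of the clean empirical measure. We prove matching lower bounds, assuming the hardness of non-Gaussian component analysis. To improve the rate, a reweighting learner needs $d^{m+1-o(1)}$ samples and an arbitrary learner needs $d^{m-1-o(1)}$. Hence the minimax risk is attainable in polynomial time exactly when $k\ge\varepsilon^{-\Omega(1)}$. For log-concave distributions, we show that the minimax risk is $\varepsilon\log(1/\varepsilon)+\rho$, with no dependence on $k$, while efficient reweighting must pay $\varepsilon\sqrt k$.

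## 1 Introduction

Robust statistics traditionally guards against a few arbitrary outliers (Huber, 1964), while distributionally robust optimization guards against small movements of every sample. Nietert, Goldfeld, and Shafiee (2024), henceforth NGS, study learning under both kinds of corruption. Their aim is to clean a data set once, so that it serves every downstream task that depends on $k$ linear features. Error is therefore measured by the max-sliced distance
$$\mathsf W_{1,k}(P,Q)=\sup_{U\in\mathcal U_k}\mathsf W_1(U_\sharp P,U_\sharp Q),\qquad \mathcal U_k=\{U\in\mathbb R^{k\times d}:UU^\top=I_k\}.$$

NGS give a polynomial-time filter with corruption error $\sqrt{k\varepsilon}+\rho$, which is optimal under a covariance bound. For sub-Gaussian and log-concave distributions they obtain the much smaller error $\tilde O(\varepsilon\sqrt k)+\rho$, but only with an intractable estimator. Pittas and Pensia (2024) make this rate efficient when the covariance is known to be the identity. In distribution learning, however, the covariance is part of what must be learned. Without it, even robust mean estimation has an information–computation gap (Diakonikolas et al., 2022), and one might expect larger $k$ to be harder still.

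> *What accuracy can an efficient learner achieve for each $k$, and when is it the minimax accuracy?*

### 1.1 Our Results

For an integer $m\ge1$, define
$$R_m(k,\varepsilon)=\sqrt{k+m}+\Big(\frac{m^{\lfloor m/2\rfloor}(k+m)^{\lceil m/2\rceil}}{\varepsilon}\Big)^{1/2m}.$$
Given $\tilde O(d^m)$ corrupted samples from any sub-Gaussian $P$, Algorithm 1 returns in polynomial time a reweighting $\hat P_n$ with
$$\mathsf W_{1,k}(\hat P_n,P_n)\lesssim\varepsilon R_m(k,\varepsilon)+\rho\qquad\text{for all }k\in[d],\tag{1}$$
where $P_n$ is the clean empirical measure (Theorem 2). The first cases are as follows.

| Samples | Error due to outliers | Reaches $\varepsilon\sqrt k$ when |
|---|---|---|
| $\tilde O(d)$ | $\sqrt{k\varepsilon}$ (the rate of NGS) | $\varepsilon\asymp1$ |
| $\tilde O(d^2)$ | $\varepsilon\sqrt k+k^{1/4}\varepsilon^{3/4}$ | $k\ge\varepsilon^{-1}$ |
| $\tilde O(d^3)$ | $\varepsilon\sqrt k+k^{1/3}\varepsilon^{5/6}$ | $k\ge\varepsilon^{-1}$ |
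| $\tilde O(d^4)$ | $\varepsilon\sqrt k+k^{1/4}\varepsilon^{7/8}$ | $k\ge\varepsilon^{-1/2}$ |

Every row is tight. Under the standard hardness hypothesis for non-Gaussian component analysis (NGCA), no efficient learner that reweights its input improves on (1) with $d^{m+1-\eta}$ samples. No efficient learner of any kind does so with $d^{m-1-\eta}$ samples (Theorem 7).

For $k=\lceil\varepsilon^{-\alpha}\rceil$, it follows that the sample complexity of reaching the minimax risk by efficient reweighting is
$$d^{\,2\lceil1/\alpha\rceil\pm o(1)}.$$
For $k=\varepsilon^{-o(1)}$, no fixed power of $d$ suffices for any efficient learner. Thus the gap known for mean estimation closes as $k$ grows.

Log-concave distributions behave in the opposite way. For each fixed $m$ they also satisfy (1), and for even $m$ this is again tight for reweighting. Their minimax risk, however, is $\varepsilon\log(1/\varepsilon)+\rho$ for every $k$ (Theorem 1), which corrects an optimality claim of NGS. For this class the factor $\sqrt k$ is a computational cost: removing it by efficient reweighting takes $d^{\Omega(k)}$ samples.

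The algorithm exploits the thin shell of a $k$-dimensional Gaussian. A sub-Gaussian distribution need not have a thin shell, so we attach to each sample an auxiliary pseudo-distribution whose mean is that sample, and require the mixture of these to look Gaussian. Local corruptions then enter as one more convex constraint.

### 1.2 Related Work

**Robust distribution learning.** Nietert et al. (2023) study minimax Wasserstein risk under outliers, and Xu et al. (2026) analyze a Wasserstein-based rule for selecting samples. The closest efficient algorithms are those of NGS and of Pittas and Pensia (2024), both descended from iterative filtering (Diakonikolas et al., 2016). For general $k$ and unknown covariance, both give $\sqrt{k\varepsilon}+\rho$. From Pittas and Pensia we take a stronger, sliced model of local corruption, as well as the idea of relaxing projections to their convex hull.

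**Certifiable moments.** Sum-of-squares bounds on the $2m$th directional moments give mean estimation error $\varepsilon^{1-1/2m}$ (Hopkins and Li, 2018; Kothari et al., 2018), also under local corruption (Pittas and Pensia, 2024). Such certificates exist for all sub-Gaussian distributions (Diakonikolas et al., 2025a) and all log-concave ones (Storozhenko, 2026). Directional bounds alone permit error $\sqrt k\,\varepsilon^{1-1/2m}$ under $\mathsf W_{1,k}$, so they never give the minimax rate for fixed $m$. We use instead van Handel's (2025) form of Talagrand's comparison theorem, which builds on Liu (2025). Our log-concave analogue uses the iterated Poincaré estimate of Kothari et al. (2018).

**Computational lower bounds.** Moment-matching instances for NGCA originate with Diakonikolas et al. (2017). For $k=1$, they give a $d^{\Omega(m)}$ barrier for robust mean estimation (Diakonikolas et al., 2022); see Diakonikolas et al. (2025b) for the quadratic threshold. A direct statistical query (SQ) lower bound says little about our task. SQ algorithms already struggle with $\mathsf W_{1,k}$ on clean data (Niles-Weed and Rigollet, 2022), where a learner may simply return its input. We therefore argue by reduction from a testing problem.

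### 1.3 Notation and Preliminaries

Write $\gamma_k$ for the standard Gaussian measure on $\mathbb R^k$, and $\mu_P,\Sigma_P$ for the mean and covariance of $P$. The symbols $\lesssim,\asymp,C$ involve absolute constants only, unless subscripted. The family $\mathcal G_{\rm subG}$ consists of all $P$ with $P(|\langle v,X-\mu_P\rangle|>t)\le2e^{-t^2/2}$ for all unit $v$ and $t\ge0$. The family $\mathcal G_{\rm lc}$ consists of all log-concave $P$ with $\Sigma_P\preceq I_d$. Throughout, $0<\varepsilon\le\varepsilon_0$ for a small absolute constant $\varepsilon_0$.

A linear functional $L$ on polynomials of degree at most $2m$ in $y\in\mathbb R^d$ is *positive* if $L(p^2)\ge0$ whenever $\deg p\le m$. It is a *pseudo-expectation* if also $L(1)=1$. In that case $L(p)^2\le L(p^2)$. We use four known results.

- **(F1)** (van Handel, 2025, Corollary 1.2.) For every $\sigma\ge C$, any $X\sim P\in\mathcal G_{\rm subG}$ can be coupled with $G\sim\gamma_d$ so that $X-\mu_P=\sigma\,\mathbb E[G\mid X]$.
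- **(F2)** (The KLS inequality; Bizeul et al., 2026, Theorem 1.1; see also Balasubramanian and Kasiviswanathan, 2026.) Every $P\in\mathcal G_{\rm lc}$ satisfies $\mathrm{Var}_Pf\le C\,\mathbb E_P\|\nabla f\|^2$. As a standard consequence, $\|f-\mathbb E_Pf\|_{L^q(P)}\lesssim q$ for 1-Lipschitz $f$ and $q\ge1$.
- **(F3)** (Carbery and Wright, 2001, Theorem 7.) Under any log-concave measure, a polynomial of degree at most $\ell$ satisfies $\|p\|_q\le(Cq)^\ell\|p\|_1$ for $q\ge1$.
- **(F4)** (Pittas and Pensia, 2024, Corollary 1.5.) In Setting B below, if $n\ge C(d\log d+\log(1/\delta))$, one can compute in polynomial time a point $\mu_0$ such that $\|\mu_0-\mu_P\|\lesssim1+\rho_1$ with probability $1-\delta$.

Our sub-Gaussian results do not use (F2).

## 2 Robust Distribution Learning

We first identify the statistical benchmark, then give the algorithm, and then show that it is optimal. Deferred proofs are in Appendices A and B.

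### 2.1 The Population Limit

> **Setting A.** Nature picks $P\in\mathcal G$. The learner sees a distribution $\tilde P$ such that $\mathsf W_1(P,Q)\le\rho$ and $\|Q-\tilde P\|_{\rm TV}\le\varepsilon$ for some $Q$.

**Theorem 1 (Population-limit risk).** *Under Setting A, for every $k\in[d]$, the minimax risk under $\mathsf W_{1,k}$ is of order*
$$\varepsilon\sqrt{k+\log(1/\varepsilon)}+\rho\quad\text{for }\mathcal G_{\rm subG},\qquad\qquad\varepsilon\log(1/\varepsilon)+\rho\quad\text{for }\mathcal G_{\rm lc}.$$

*Proof.* Following Donoho and Liu (1988), return any $P'\in\mathcal G$ consistent with $\tilde P$. Gluing couplings gives $X\sim P$, $X'\sim P'$, and an event $E$ with $\Pr(E)\ge1-2\varepsilon$ and $\mathbb E\|X-X'\|1_E\le2\rho$. Let $f$ be a 1-Lipschitz function of $Ux$, where $U\in\mathcal U_k$, with means $\bar f,\bar f'$ under $P,P'$. Then
$$\Pr(E)(\bar f-\bar f')=\mathbb E(f(X)-f(X'))1_E+\mathbb E(f(X)-\bar f)1_{E^c}-\mathbb E(f(X')-\bar f')1_{E^c}.$$
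The first term is at most $2\rho$. By Hölder's inequality with $q=\log(1/\varepsilon)$, the second is $O(\varepsilon\|f(X)-\bar f\|_q)$, and likewise for the third. This norm is $O(\sqrt{k+q})$ on $\mathcal G_{\rm subG}$ by (F1), and $O(q)$ on $\mathcal G_{\rm lc}$ by (F2).

For the lower bounds, we exhibit pairs that the learner cannot tell apart. Translation gives the term $\rho$. In $\mathcal G_{\rm subG}$, compare $\delta_0$ with $(1-\varepsilon)\delta_0+\varepsilon\gamma_k$ and with $(1-\varepsilon)\delta_0+\varepsilon\,\mathrm{Unif}\{\pm\sqrt q\,e_1\}$. In $\mathcal G_{\rm lc}$, compare the exponential law with its conditioning on $[0,q]$. Their means differ by at least $\varepsilon q$. ∎

**Remark (Comparison to earlier bounds).** The sub-Gaussian rate is essentially that of Nietert et al. (2023). NGS state that $\sqrt k\,\varepsilon\log(1/\varepsilon)+\rho$ is minimax optimal for $\mathcal G_{\rm lc}$ up to logarithms in $1/\varepsilon$. Their upper bound is valid, but Theorem 1 shows that it is loose by a factor of $\sqrt k$.

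### 2.2 Finite-Sample Algorithms

> **Setting B.** Nature draws $X_1,\dots,X_n$ i.i.d. from $P\in\mathcal G_{\rm subG}\cup\mathcal G_{\rm lc}$, with empirical measure $P_n$. After inspecting them, an adversary reveals $\tilde X_1,\dots,\tilde X_n$ such that, for some $S\subseteq[n]$ with $|S|\ge(1-\varepsilon)n$,
> $$\sup_{U\in\mathcal U_k}\frac1n\sum_{i\in S}\|U(\tilde X_i-X_i)\|\le\rho_k\qquad\text{for all }k\in[d].$$
> The learner knows $\varepsilon$ and $0\le\rho_1\le\dots\le\rho_d\le\infty$, where $\rho_1<\infty$.

The model of NGS corresponds to $\rho_k\equiv\rho$. Allowing the later budgets to be infinite gives the sliced adversaries of Pittas and Pensia. For $\Delta=(\Delta_1,\dots,\Delta_n)\in(\mathbb R^d)^n$, define the norm
$$N_k(\Delta)=\max_{0\preceq M\preceq I_d,\ \mathrm{tr}M\le k}\ \frac1n\sum_i\sqrt{\Delta_i^\top M\Delta_i}.$$
Set $\sigma=C$ for $\mathcal G_{\rm subG}$ and $\sigma=C\sqrt m$ for $\mathcal G_{\rm lc}$.

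> **Algorithm 1 (GaussianLift).**
>
> 1. Compute $\mu_0$ using (F4).
> 2. Find positive functionals $L_1,\dots,L_n$ such that, with $w_i=L_i(1)$ and $\Delta_i=w_i(\tilde X_i-\mu_0)-\sigma L_i(y)$,
>    - (a) $w_i\le1$ for all $i$, and $\sum_iw_i\ge(1-2\varepsilon)n$;
>    - (b) $\frac1n\sum_iL_i(p^2)\le4^{m+1}\,\mathbb E_{\gamma_d}p^2$ whenever $\deg p\le m$;
>    - (c) $N_k(\Delta)\le C(\rho_k+\varepsilon)$ for all $k\in[d]$.
> 3. Return $\hat P_n=\sum_iw_i\delta_{\tilde X_i}\big/\sum_iw_i$.

**Theorem 2 (Upper bound).** *Under Setting B, let $n\ge(d+1)^m(C\log(n/\delta))^{2m+1}$. With probability $1-\delta$, Algorithm 1 returns $\hat P_n$ in time $\mathrm{poly}(n)$, and there is a coupling $(\hat X,X)$ of $\hat P_n$ and $P_n$ such that*
$$\sup_{U\in\mathcal U_k}\mathbb E\|U(\hat X-X)\|\lesssim\sigma\varepsilon R_m(k,\varepsilon)+\rho_k\qquad\text{for all }k\in[d].$$
*In particular, $\mathsf W_{1,k}(\hat P_n,P)\lesssim\sigma\varepsilon R_m(k,\varepsilon)+\rho_k+\mathsf W_{1,k}(P_n,P)$.*

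Here one coupling serves all projections, as in the subspace robust distance of Paty and Cuturi (2019).

*Proof.* We first show that the clean distribution can be spread out so that it has Gaussian moments.

**Lemma 3 (Gaussian lifts).** *There are pseudo-expectations $\tilde{\mathbb E}_x$ such that, for $X\sim P$:*

1. *$\sigma\tilde{\mathbb E}_X[y]=X-\mu_P$ almost surely;*
2. *$\mathbb E\,\tilde{\mathbb E}_X[p]=\mathbb E_{\gamma_d}p$ whenever $\deg p\le2m$;*
3. *$\|\tilde{\mathbb E}_X[p]\|_q\le(Cq)^{2m}\mathbb E_{\gamma_d}p$ for every sum of squares $p$ of degree at most $2m$ and every $q\ge1$.*

For sub-Gaussian $P$, these are conditional expectations from (F1). A log-concave $P$ can have exponential tails, so it need not be a conditional mean of a Gaussian. Appendix A.1 instead formally deconvolves $P$ from a Gaussian and proves that the result is positive. Matrix concentration transfers the lift to the sample.

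**Lemma 4 (Empirical lifts).** *With probability $1-\delta/2$, we have $\frac1n\sum_i\tilde{\mathbb E}_{X_i}[p^2]\le2\,\mathbb E_{\gamma_d}p^2$ whenever $\deg p\le m$.*

The next lemma is the source of the rate $R_m$.

**Lemma 5 (Tail bound).** *Let $L_1,\dots,L_n$ be positive functionals satisfying (b). Put $w_i=L_i(1)$, and suppose that $w_iz_i=\sigma L_i(y)+\Delta_i$. If $0\le u_i\le w_i$ and $\sum_iu_i\le3\varepsilon n$, then every $U\in\mathcal U_k$ satisfies*
$$\frac1n\sum_iu_i\|Uz_i\|\lesssim\sigma\varepsilon R_m(k,\varepsilon)+N_k(\Delta).$$

For $m=2$, the proof applies (b) to $(\|Uy\|^2-k)^2$, whose Gaussian mean is only $2k$. Mass $\varepsilon$ can then lie at a radius $r\gg\sqrt k$ only if $\varepsilon r^4\lesssim k$. Finally, the relaxation $N_k$ loses only a constant.

**Lemma 6 (Rounding).** $N_k(\Delta)\le\sqrt{2\pi}\,\sup_{U\in\mathcal U_k}\frac1n\sum_i\|U\Delta_i\|$.

Work on the events of Lemma 4 and (F4). Write $\mu_P-\mu_0=\sigma\beta+b$ with $\|\beta\|\le1$ and $\|b\|\lesssim\rho_1$. Define $L_i^*(p)=\tilde{\mathbb E}_{X_i}[p(y+\beta)]$, so that
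$$X_i-\mu_0=\sigma L_i^*(y)+b.\tag{2}$$
By Lemma 4, Cauchy–Schwarz, and Gaussian hypercontractivity,
$$\frac1n\sum_iL_i^*(p^2)\le2\,\mathbb E\big[p(G)^2e^{\langle\beta,G\rangle-\|\beta\|^2/2}\big]\le2\sqrt e\,\|p\|_{L^4(\gamma_d)}^2\le2\sqrt e\,3^m\,\mathbb E_{\gamma_d}p^2.$$
Hence the $L_i^*$ satisfy (b). The choice $L_i=1_{i\in S}L_i^*$ has $\Delta_i=1_{i\in S}(\tilde X_i-X_i+b)$, so it is feasible by Lemma 6.

Positivity and (b) are linear matrix inequalities of size at most $(d+1)^m\le n$, and they bound the feasible set. Constraint (c) can be separated by maximizing a concave function of $M$. Mixing our feasible point with a small multiple of the functional $\frac12\mathbb E_{\gamma_d}$ makes all constraints strict. The ellipsoid method therefore carries out Step 2 in time polynomial in $n$ and the input bit length.

Now take any feasible solution, and let $W=\sum_iw_i\in[n/2,n]$. For $i\in S$, match mass $w_i/n$ at $\tilde X_i$ with the same mass at $X_i$. Under any $U\in\mathcal U_k$ this costs at most $\rho_k$, and it leaves mass at most $3\varepsilon$ unmatched. Couple the remainders independently. Their cost is at most
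$$\frac1W\sum_iu_i\|U(\tilde X_i-\mu_0)\|+\frac1n\sum_iu_i'\|U(X_i-\mu_0)\|,$$
where $u_i\in[0,w_i]$, $u_i'\in[0,1]$, and each sequence sums to at most $3\varepsilon n$. Apply Lemma 5 to the first sum using $L_i$ and (c), and to the second using $L_i^*$ and (2). ∎

**Remark (Reaching the minimax risk).** Let $P\in\mathcal G_{\rm subG}$. If $k\ge\varepsilon^{-\alpha}$, then $m=2\lceil1/\alpha\rceil$ gives $R_m\lesssim_\alpha\sqrt k$, which matches Theorem 1. Taking $m=\lceil\log(1/\varepsilon)\rceil$ gives $R_m\lesssim\sqrt{k+\log(1/\varepsilon)}$, which matches it for every $k$ in quasi-polynomial time.

**Remark (Sampling error).** For fixed $m,k,\varepsilon$, the term $\mathsf W_{1,k}(P_n,P)$ is at most $\varepsilon$ with high probability once also $n\ge C_{m,k,\varepsilon}\,d$ (Appendix A.4). This constant is necessarily exponential in $k$, even without corruption. The guarantee relative to $P_n$ has no such requirement.

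### 2.3 Computational Lower Bounds

> **Setting C.** Fix $k$ and $\varepsilon$, let $d\to\infty$, and allow no local corruption. A learner receives $n\ge d$ samples and outputs a sampler for a distribution $\hat P$. It is *efficient* if both it and the sampler run in polynomial time. It has *error $\xi$ on $\mathcal G$* if $\mathsf W_{1,k}(\hat P,P)\le\xi$ with probability $1-o(1)$, uniformly over $P\in\mathcal G$ and over adversaries. It is a *reweighting* learner if it specifies $\hat P$ by weights on its input points.

Algorithm 1 and the filters of NGS and of Pittas and Pensia are reweighting learners.

Call a distribution $A$ on $\mathbb R^k$ *$m$-hidden* if $dA/d\gamma_k$ is bounded and $A$ has the moments of $\gamma_k$ up to degree $2m+1$. For $U\in\mathcal U_k$, let $A_U$ be the law of $U^\top a+(I_d-U^\top U)G$, where $a\sim A$ and $G\sim\gamma_d$ are independent.

**Hypothesis (NGCA).** *Fix an $m$-hidden $A$ and $\eta>0$. No polynomial-time test using $d^{m+1-\eta}$ samples distinguishes $\gamma_d$ from $A_U$, with $U$ uniformly random, with success probability $2/3$ for all large $d$.*

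The SQ version of this statement is a theorem, and Appendix B.5 recalls its short proof. There is also sum-of-squares evidence (Diakonikolas et al., 2024). Our reductions from this testing problem are unconditional.

**Theorem 7 (Lower bounds).** *Assume the NGCA hypothesis. For each $m\ge1$ there is $c_m>0$ such that the following hold under Setting C, for all $k$, $\varepsilon$, and $\eta>0$.*

1. *An efficient reweighting learner with $n\le d^{m+1-\eta}$ has error at least $c_m\varepsilon R_m(k,\varepsilon)$ on $\mathcal G_{\rm subG}$. For even $m$, the same holds on $\mathcal G_{\rm lc}$.*
2. *Any efficient learner with $n\le d^{m-1-\eta}$ has error at least $c_m\varepsilon R_m(k,\varepsilon)$ on $\mathcal G_{\rm subG}$.*
3. *If $k\ge C\log(1/\varepsilon)$, an efficient reweighting learner with $n\le d^{k/3}$ has error $\Omega(\varepsilon\sqrt k)$ on $\mathcal G_{\rm lc}$.*

The main instance hides a shell of outliers of radius $R\asymp_mR_m$ in an unknown subspace. To keep the mixture's moments Gaussian, the inliers have a variance deficit of order $\varepsilon R^2$ there. An accurate reweighting exposes this deficit, and an eigenvalue computation detects it.

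An arbitrary learner can conceal the deficit by placing a little mass far away, which costs almost nothing under $\mathsf W_1$. Doing so inflates the fourth moments, however. After a random rotation, one draw from each of $d^2\log d$ independent runs reveals that either the second or the fourth moments are not rotation invariant.

To obtain the thresholds stated in Section 1.1, take $k=\lceil\varepsilon^{-\alpha}\rceil$ and $m=2\lceil1/\alpha\rceil-1$. Then $R_m/\sqrt k\to\infty$ as $\varepsilon\to0$, so the minimax risk is out of reach at the sample sizes in parts 1 and 2. If $k=\varepsilon^{-o(1)}$, then $R_m/\sqrt{k+\log(1/\varepsilon)}\to\infty$ for every fixed $m$.

## 3 Robust Stochastic Optimization

NGS ask whether a tractable procedure can pay only for the dimension $k_\star$ of the *optimal* loss, when other losses in the class use many more features. The common coupling in Theorem 2 achieves this for the corruption error.

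Let $\ell_\theta(x)=g(\theta x)$, where $g$ is convex and 1-Lipschitz and $\theta$ ranges over a compact convex set $\Theta\subseteq\mathbb R^{d\times d}$. Take $\rho_k\equiv\rho$. Let $\tau_k=C(\sigma\varepsilon R_m(k,\varepsilon)+\rho)$ be the bound of Theorem 2, and set $\tau_0=0$. In terms of the singular values $s_1\ge\dots\ge s_d$ of $\theta$, define
$$\|\theta\|_\tau=\sum_{j=1}^d(\tau_j-\tau_{j-1})s_j.$$
The sequence $\tau$ is increasing and concave, so this is a norm and the program below is convex.

**Corollary 8 (Adapting to the optimal rank).** *Let $\hat\theta$ minimize $\mathbb E_{\hat P_n}\ell_\theta+\|\theta\|_\tau$ over $\Theta$. On the event of Theorem 2, every $\theta_\star\in\Theta$ of rank $k_\star$ satisfies*
$$\mathbb E_P\ell_{\hat\theta}-\mathbb E_P\ell_{\theta_\star}\le2\|\theta_\star\|_{\rm op}\,\tau_{k_\star}+2\sup_{\theta\in\Theta}|\mathbb E_{P_n}\ell_\theta-\mathbb E_P\ell_\theta|.$$

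*Proof.* Let the rows of $U_j$ be the top $j$ right singular vectors of $\theta$, and put $s_{d+1}=0$. Then $\|\theta z\|\le\sum_j(s_j-s_{j+1})\|U_jz\|$. Taking $z=\hat X-X$ and summing by parts gives $|\mathbb E_{\hat P_n}\ell_\theta-\mathbb E_{P_n}\ell_\theta|\le\|\theta\|_\tau$. Therefore
$$\mathbb E_{P_n}\ell_{\hat\theta}\le\mathbb E_{\hat P_n}\ell_{\hat\theta}+\|\hat\theta\|_\tau\le\mathbb E_{\hat P_n}\ell_{\theta_\star}+\|\theta_\star\|_\tau\le\mathbb E_{P_n}\ell_{\theta_\star}+2\|\theta_\star\|_\tau.$$
It remains to note that $\|\theta_\star\|_\tau\le\|\theta_\star\|_{\rm op}\tau_{k_\star}$. ∎

The last term in the corollary is the usual uniform deviation of a parametric class on clean data. It depends on all of $\Theta$, but it involves no Wasserstein convergence rate.

## 4 Concluding Remarks and Future Work

Conditional on the hardness of NGCA, we have determined the error of efficient reweighting for sub-Gaussian distributions between any two consecutive powers of $d$. We have also determined when any efficient learner can reach the minimax risk. Three questions remain open.

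- For arbitrary learners, our upper and lower sample exponents differ by two. Can a learner that creates new points beat every reweighting?
- For log-concave distributions and large $k$, can such a learner beat $\varepsilon\sqrt k$ efficiently? Part 3 of Theorem 7 does not rule this out.
- Our lower bounds fix $k$ and $\varepsilon$. What is the trade-off when they are powers of $d$?

## Appendix A. Proofs for Section 2.2

### A.1 Proof of Lemma 3

For $P\in\mathcal G_{\rm subG}$, take $\tilde{\mathbb E}_x[p]=\mathbb E[p(G)\mid X=x]$ under the coupling of (F1). Claims 1 and 2 are immediate. Claim 3 follows from Jensen's inequality and (F3).

Let $P\in\mathcal G_{\rm lc}$. By (F2) and rescaling, we may assume that $X$ is centered with Poincaré constant at most 1, and that $\sigma\ge3\sqrt m$. The operator $(\mathcal Tp)(z)=\mathbb E\,p(z+X)$ preserves the top-degree part of each polynomial, so it is invertible. Define
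$$\mathcal Z(p)=\mathbb E\,(\mathcal T^{-1}p)(\sigma G),\qquad\tilde{\mathbb E}_x[p]=\mathcal Z\big(z\mapsto p((x+z)/\sigma)\big).$$
Then $\mathcal Z(1)=1$ and $\mathcal Z(z)=0$, which gives claim 1. Claim 2 holds by construction. If $\mathcal Z$ is positive, then so is each $\tilde{\mathbb E}_x$. Claim 3 then follows by applying (F3) to the nonnegative polynomial $x\mapsto\tilde{\mathbb E}_x[p]$.

It remains to prove positivity. We work with formal power series in $\theta,\phi\in\mathbb R^d$. Any such series can be written as $\sum_{a,b}\langle\theta^{\otimes a},F_{ab}\phi^{\otimes b}\rangle$, where the block $F_{ab}$ maps symmetric $b$-tensors to symmetric $a$-tensors. The operator norm of blocks is submultiplicative, because the block of a product of two terms is a compression of the tensor product of their blocks.

Put $M(\theta)=\mathbb Ee^{\langle\theta,X\rangle}$ and $b_\theta(x)=e^{\langle\theta,x\rangle}/M(\theta)=\sum_a\langle\theta^{\otimes a},B_a(x)\rangle$. We have $\mathbb E\nabla^jb_\theta(X)=\theta^{\otimes j}$. So, for a symmetric $a$-tensor $S$, the polynomial $f=\langle S,B_a\rangle$ satisfies $\mathbb E\nabla^jf(X)=0$ for $j<a$, and $\nabla^af=S$. Applying the Poincaré inequality $a$ times gives $\mathbb Ef(X)^2\le\|S\|^2$. Consequently, the series
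$$Q(\theta,\phi)=\mathbb E[b_\theta(X)b_\phi(X)]=\frac{M(\theta+\phi)}{M(\theta)M(\phi)}$$
has $\|Q_{ab}\|\le1$. Also $Q_{00}=1$, and $Q_{a0}=Q_{0a}=0$ for $a\ge1$. Write $1/Q(\theta/\sigma,\phi/\sigma)=1+F(\theta,\phi)$. Expanding $1/Q=\sum_r(1-Q)^r$ gives
$$\sum_{a,b}m^{(a+b)/2}\|F_{ab}\|\le\sum_{r\ge1}\Big(\sum_{a,b\ge1}3^{-a-b}\Big)^r=\frac13.\tag{3}$$

Next, $\mathcal Z(e^{\langle\theta,z\rangle/\sigma})=e^{\|\theta\|^2/2}/M(\theta/\sigma)$. Let $h_\theta(z)=\sum_a\langle\theta^{\otimes a},H_a(z)\rangle$ be $e^{\langle\theta,z\rangle/\sigma}$ divided by this quantity. Then
$$\mathcal Z(h_\theta h_\phi)=e^{\langle\theta,\phi\rangle}\big(1+F(\theta,\phi)\big).$$
The leading term of $H_a$ is a nonzero multiple of $z^{\otimes a}$. Hence every polynomial of degree at most $m$ can be written as $p=\sum_{a\le m}\sqrt{a!}\,\langle S_a,H_a\rangle$ with symmetric $S_a$. The nonzero blocks of $e^{\langle\theta,\phi\rangle}$ are $I/j!$ in position $(j,j)$. Setting $S_a=0$ for $a>m$, we obtain
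$$\mathcal Z(p^2)\ge\sum_a\|S_a\|^2-\sum_{a,b}\|F_{ab}\|\sum_j\frac{\sqrt{(j+a)!\,(j+b)!}}{j!}\,\|S_{j+a}\|\,\|S_{j+b}\|.$$
In every nonzero term, the ratio of factorials is at most $m^{(a+b)/2}$. Cauchy–Schwarz and (3) now give $\mathcal Z(p^2)\ge\frac23\sum_a\|S_a\|^2\ge0$. ∎

### A.2 Proof of Lemma 4

Let $H(y)\in\mathbb R^D$ list an orthonormal basis of the polynomials of degree at most $m$ in $L^2(\gamma_d)$, so that $D\le(d+1)^m$. The matrices $M_i=\tilde{\mathbb E}_{X_i}[HH^\top]$ are independent and positive semidefinite, with mean $I_D$.

Apply claim 3 of Lemma 3 to $\|H\|^2$ with $q=\log(4n/\delta)$. By Markov's inequality and a union bound, with probability $1-\delta/4$ every $\mathrm{tr}\,M_i$ is at most $\Lambda=eD(Cq)^{2m}$. The matrix Chernoff bound (Tropp, 2012) shows that the average of the matrices $M_i1\{\mathrm{tr}\,M_i\le\Lambda\}$ has norm at most 2, except with probability $D(e/4)^{n/\Lambda}$. This is at most $\delta/4$ by our choice of $n$. ∎

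### A.3 Proof of Lemma 5

Let $j=\lfloor m/2\rfloor$, $\psi(s)=s^{m-2j}(s-k)^{2j}$, and $s=\|Uy\|^2$. By the Markov–Lukács theorem, a polynomial of degree at most $m$ that is nonnegative on $[0,\infty)$ equals $q_0(s)+sq_1(s)$, where $q_0,q_1$ are sums of squares and both terms have degree at most $m$. As a function of $y$, it is therefore a sum of squares of polynomials of degree at most $m$. So each $L_i$ is nonnegative on it.

This applies to $\psi$. It also applies to $\psi$ minus its tangent at any $t\ge k$. For $m=1$ this is trivial. For $m\ge2$, the function $\psi$ is convex and increasing on $[k,\infty)$, and on $[0,k]$ the tangent is at most $\psi(k)=0\le\psi$.

For $w_i>0$, set $a_i=L_i(y)/w_i$ and $t_i=L_i(s)/w_i\ge\|Ua_i\|^2$. Let $I$ be the set of such $i$ with $\|Ua_i\|^2\ge2k$. For $i\in I$, the tangent at $t_i$ gives
$$L_i(\psi(s))\ge w_i\psi(t_i)\ge2^{-m}w_i\|Ua_i\|^{2m}.$$
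Under $\gamma_d$, the variable $s$ is $\chi^2_k$, so $\|s\|_m\lesssim k+m$ and $\|s-k\|_m\lesssim\sqrt{m(k+m)}$. By (b) and Hölder's inequality,
$$\frac1n\sum_{i\in I}w_i\|Ua_i\|^{2m}\le2^m4^{m+1}\,\mathbb E_{\gamma_d}\psi(s)\le C^mm^j(k+m)^{m-j}.$$
A second application of Hölder's inequality gives
$$\frac1n\sum_iu_i\|Ua_i\|\le3\varepsilon\sqrt{2k}+(3\varepsilon)^{1-1/2m}\big(C^mm^j(k+m)^{m-j}\big)^{1/2m}\lesssim\varepsilon R_m(k,\varepsilon).$$
Finally, $u_i\|Uz_i\|\le\sigma u_i\|Ua_i\|+\|U\Delta_i\|$ and $\frac1n\sum_i\|U\Delta_i\|\le N_k(\Delta)$. ∎

### A.4 Proof of Lemma 6 and the sampling error bound

Fix $M$ as in the definition of $N_k$. Let $V=\Gamma M^{1/2}/\sqrt k$, where $\Gamma$ is a $k\times d$ standard Gaussian matrix. Then $\mathbb E\|V\Delta_i\|\ge\sqrt{2/\pi}\,\|M^{1/2}\Delta_i\|$. By Chevet's inequality, $\mathbb E\|V\|_{\rm op}\le(\sqrt k+\sqrt{\mathrm{tr}M})/\sqrt k\le2$. If the row space of $U\in\mathcal U_k$ contains that of $V$, then $\|V\Delta_i\|\le\|V\|_{\rm op}\|U\Delta_i\|$. Averaging over $i$ and taking expectations proves Lemma 6. ∎

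For the sampling error, assume $\mu_P=0$. On the event of Lemma 4, both $P$ and $P_n$ have second moment matrix at most $2\sigma^2I_d$. Composing a 1-Lipschitz test function on $\mathbb R^k$ with the projection onto a ball of radius $T$ therefore changes its two expectations by at most $2\sigma^2k/T$. Take $T\asymp\sigma^2k/\varepsilon$.

Up to additive constants, the resulting functions have an $\varepsilon/10$-net in sup norm whose size does not depend on $d$. The set $\mathcal U_k$ has an $\varepsilon/(20\sigma)$-net in Frobenius norm of size $\exp(O_{m,k,\varepsilon}(d))$. Hoeffding's inequality and a union bound over both nets give $\mathsf W_{1,k}(P_n,P)\le\varepsilon$ for $n\ge C_{m,k,\varepsilon}\,d$, with additional failure probability $e^{-d}$.

## Appendix B. Proofs for Section 2.3

In this appendix, $\varepsilon$ denotes half the corruption level, which affects only constants. With probability $1-o(1)$, samples from a mixture $(1-\varepsilon)P+\varepsilon P'$ are then a legal corruption of samples from $P$.

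### B.1 The hard instance

**Lemma 9 (Hidden shell).** *For each $m$ there is $c>0$ such that the following holds whenever $K$ is large enough in terms of $m$. Define $R$ by*
$$R^{2m}=c^mk^{\lceil m/2\rceil}/\varepsilon,$$
*and suppose that $R^2\ge Kk$. Then there are rotation-invariant distributions $B$ on $\{\|y\|^2\le R^2\}$ and $F$ on $\{R^2\le\|y\|^2\le2R^2\}$ in $\mathbb R^k$ such that $A=(1-\varepsilon)B+\varepsilon F$ is $m$-hidden. After scaling by an absolute constant, $B_U$ belongs to $\mathcal G_{\rm subG}$, and also to $\mathcal G_{\rm lc}$ if $m$ is even.*

*Proof.* We describe rotation-invariant measures by the law of $s=\|y\|^2$, or equivalently of $u=(s-k)/\sqrt k$. It suffices to match the first $m$ moments of $u$. Let $s$ be uniform on $[R^2,2R^2]$ under $F$, and uniform on $[k/4,k/2]$ under $J$. Put
$$\nu=\varepsilon F+\lambda J-\gamma_k|_{\{s>R^2\}},\qquad\nu_j=\int u^j\,d\nu.$$
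We choose $\lambda\ge0$ so that $\nu_0,\dots,\nu_m$ are all small. The Gaussian tail contributes $O_m(1/K)$ to each, because $u\ge K-1$ there and $\mathbb E_{\gamma_k}u^{2m}=O_m(1)$.

For even $m$, take $\lambda=0$. Then $\varepsilon\int u^jdF\le\varepsilon(2R^2/\sqrt k)^m=(2c)^m$ for $j\le m$.

For odd $m$, choose $\lambda$ so that $\int u^m\,d(\varepsilon F+\lambda J)=0$. Now $\varepsilon(2R^2/\sqrt k)^m=(2c)^m\sqrt k$, while $u\in[-\sqrt k,-\sqrt k/2]$ under $J$. Hence $0\le\lambda\le(4c)^mk^{(1-m)/2}$. For $j<m$, it follows that
$$\lambda\int|u|^jdJ\le(4c)^m,\qquad\varepsilon\int u^jdF\le(2c)^m\frac{k}{2R^2}\le(2c)^m.$$

In both cases, $\max_{j\le m}|\nu_j|\le2(4c)^m+O_m(1/K)$. Fix smooth functions $\chi_0,\dots,\chi_m$ supported in $[1,2]$ with $\int\chi_i(u)u^jdu=1_{i=j}$. They can be chosen to depend only on $m$. Define
$$A=\gamma_k+\nu-\sum_j\nu_j\chi_j(u)\,du,\qquad B=(A-\varepsilon F)/(1-\varepsilon).$$
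Then $A$ has the required moments and a bounded density ratio.

Let $\pi_k$ be the density of $u$ under $\gamma_k$. On $[1,2]$, Stirling's formula gives $\pi_k\asymp1$. Both $(\log\pi_k)'=\sqrt k(k-2-s)/2s$ and its derivative are bounded there, uniformly in $k$. So $g=\sum_j\nu_j\chi_j/\pi_k$ has arbitrarily small $C^2$ norm when $c$ is small and $K$ is large. We have
$$(1-\varepsilon)B=(1-g(u))\,\gamma_k|_{\{s\le R^2\}}+\lambda J.$$
Thus $0\le B\le3\gamma_k+2J$. Since $J$ is a mixture of uniform measures on spheres of radius at most $\sqrt k$, the law $B$ is sub-Gaussian with an absolute constant.

For even $m$, we have $\lambda=0$. On the support of $g$, both $\|\nabla_yu\|$ and $\|\nabla_y^2u\|_{\rm op}$ are $O(1)$. The Hessian of $\log(1-g(u(y)))$ therefore has norm below 1, and $B$ is log-concave. ∎

If $R^2<Kk$, then $R_m\lesssim_m\sqrt k$. Parts 1 and 2 of Theorem 7 for $\mathcal G_{\rm subG}$ then follow from the two-point bound in Theorem 1. For $\mathcal G_{\rm lc}$ and even $m$, this case forces $1/\varepsilon\lesssim_mk^{m/2}$. Part 1 then follows from part 3 when $k$ exceeds a constant depending on $m$, and from the two-point bound otherwise.

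In B.2 and B.3 we may therefore assume $R^2\ge Kk$, so that $R\asymp_mR_m$. After the constant rescaling, suppose that the learner has error $\xi\le\varepsilon R/100$ on $\gamma_d$ and on every $B_U$. We build a test of $\gamma_d$ against $A_U$.

We use the tail bound $\gamma_k(\|y\|>r)\le e^{-r^2/8}$ for $r\ge2\sqrt k$. Call a quantity *negligible* if it is $O(Re^{-R/32})$. Since $\varepsilon\ge c^mR^{-2m}$ and $R^2\ge K$, such a quantity is at most $\varepsilon R^2/100$ once $K$ is large.

### B.2 Proof of Theorem 7, part 1

Run the learner and compute $Z=\min_{V\in\mathcal U_k}\mathbb E_{\hat P}\|VX\|^2$. This is the sum of the $k$ smallest eigenvalues of the second moment matrix of $\hat P$. The function $f(y)=\min\{\|y\|^2,2R^2\}$ is $3R$-Lipschitz. Under $\gamma_d$, when the learner succeeds,
$$Z\ge\mathbb E_{\gamma_k}f-3R\xi\ge k-\varepsilon R^2/10,$$
because $k-\mathbb E_{\gamma_k}f$ is negligible.

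Under $A_U$, every input point satisfies $\|Ux\|^2=f(Ux)$. Also, $\mathbb E_As=k$ implies $\mathbb E_Bs\le k-\varepsilon(R^2-k)$. When the learner succeeds,
$$Z\le\mathbb E_{\hat P}f(UX)\le\mathbb E_Bs+3R\xi\le k-\varepsilon R^2/3.$$
Thresholding $Z$ distinguishes the two cases with $n$ samples, contradicting the hypothesis. ∎

### B.3 Proof of Theorem 7, part 2

Here $m\ge3$, since $n\ge d$. Set $T^2=R/\sqrt k$. One round of the test proceeds as follows.

1. Draw a Haar orthogonal matrix $\Omega$ and apply it to $n$ fresh samples.
2. Run the learner, draw one point from its output, and apply $\Omega^\top$ to obtain $Y_0$.
3. Let $Y$ be the projection of $Y_0$ onto the ball of radius $T\sqrt d$.

The law of $Y$ is invariant under every orthogonal map that preserves the input distribution. Define
$$\Phi(y)=\big(y^{\otimes j}-\mathbb E_\Omega(\Omega y)^{\otimes j}\big)_{j\in\{2,4\}},\qquad v=\mathbb E\,\Phi(Y).$$
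Under $\gamma_d$, we have $v=0$.

**The signal.** We claim that $\|v\|\ge\varepsilon$ under $A_U$ for large $d$. Let
$$\varphi(s)=s-\frac{s^2}{8R^2},\qquad h(s)=\varphi(\min\{s,4R^2\})=\varphi(s)+\frac{(s-4R^2)_+^2}{8R^2}.$$
The function $h$ is bounded and nondecreasing, and $y\mapsto h(\|y\|^2)$ is $4R$-Lipschitz. Moment matching gives $\mathbb E_A\varphi=\mathbb E_{\gamma_k}\varphi\le k$, while $\varphi\ge7R^2/8$ under $F$. Hence $\mathbb E_Bh=\mathbb E_B\varphi\le\mathbb E_{\gamma_k}\varphi-\varepsilon R^2/2$.

Conditional on the learner's success, the law of $Y_0$ is within $\xi$ of $B_U$ under $\mathsf W_{1,k}$, by convexity. The projection onto the ball decreases $\|UY_0\|$, so
$$\mathbb E\varphi(\|UY\|^2)\le\mathbb Eh(\|UY_0\|^2)\le\mathbb E_{\gamma_k}\varphi-\varepsilon R^2/2+4R\xi+o(1).\tag{4}$$

Now let $V\in\mathcal U_k$ be uniform and independent. The average $\mathbb E_V|\varphi(\|VY\|^2)|$ is bounded independently of $d$, so we may condition on success at a cost of $o(1)$. The laws $B_U$ and $\gamma_d$ can be coupled to differ only in the row space of $U$, and $\mathbb E\|VU^\top\|_{\rm op}\to0$. The law of $VY_0$ is therefore within $\xi+o(1)$ of $\gamma_k$ under $\mathsf W_1$.

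Put $a=\sqrt d\,\mathbb E\|Ve_1\|\ge\sqrt k/2$. By Jensen's inequality,
$$\mathbb E_V\|V(Y_0-Y)\|=\big(\mathbb E_V\|VY_0\|-aT\big)_+\le\mathbb E_V\big(\|VY_0\|-T\sqrt k/2\big)_+.$$
Since $T^2k=R\sqrt k$, the expectation of the right side is at most $\xi+O(e^{-R/32})+o(1)$. Moreover, $\|Y\|\le T\sqrt d$ gives
$$\mathbb E\,(h-\varphi)(\|VY\|^2)\le\frac{\mathbb E_{\gamma_k}(T^2s-4R^2)_+^2}{8R^2}+o(1),$$
and the main term here is negligible. Combining these estimates,
$$\mathbb E\varphi(\|VY\|^2)\ge\mathbb E_{\gamma_k}\varphi-8R\xi-\varepsilon R^2/50-o(1).\tag{5}$$

By (4) and (5), the two expectations differ by at least $\varepsilon R^2/4$. With $\Pi=U^\top U$, their difference is the inner product of $v$ with $(\Pi,-\Pi\otimes\Pi/8R^2)$, which has norm at most $2\sqrt k$. Thus $\|v\|\ge\varepsilon R^2/(8\sqrt k)\ge\varepsilon$.

**The noise.** From here on, implicit constants may depend on $m,k,\varepsilon$. The kernel
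$$\kappa(y,y')=\langle\Phi(y),\Phi(y')\rangle=\sum_{j\in\{2,4\}}\big(\langle y,y'\rangle^j-\mathbb E_\Omega\langle y,\Omega y'\rangle^j\big)$$
can be computed in closed form. Its subtracted terms are $O(d^2)$ on the ball of radius $T\sqrt d$.

Let $Y'$ be an independent copy of $Y$. Under $\gamma_d$, fix an arbitrary $U$ for the following estimate. The components of $Y$ and $Y'$ in $\ker U$ are rotation invariant, so their inner product has eighth moment $O(d^4)$. For the remaining component,
$$\mathbb E\|UY\|^8\le T^4d^2\,\mathbb E\|UY\|^4\le T^4d^2\big(\mathbb E\|VY\|^4+k\|v\|\big)=O\big(d^2(1+\|v\|)\big).$$
It follows that $\zeta:=(\mathbb E\kappa(Y,Y')^2)^{1/2}=O(d^2(1+\|v\|))$. We also have
$$\mathbb E\langle\Phi(Y),v\rangle^2\le\|v\|^2\,\|\mathbb E\,\Phi(Y)\Phi(Y)^\top\|_F=\|v\|^2\zeta.$$

Run $r=\lceil d^2\log d\rceil$ independent rounds, and let $Z$ be the average of $\kappa$ over distinct pairs. This U-statistic has mean $\|v\|^2$ and variance at most $4\|v\|^2\zeta/r+4\zeta^2/r^2$. The variance is $o(1)$ under $\gamma_d$ and $o(\|v\|^4)$ under $A_U$. Comparing $Z$ with $\varepsilon^2/2$ therefore distinguishes the two cases using $rn\le d^{m+1-\eta/2}$ samples, a contradiction. ∎

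### B.4 Proof of Theorem 7, part 3

Consider the convex hull of the vectors $(y^\alpha)_{1\le|\alpha|\le k}$ over $y\in\mathbb R^k$. The Gaussian moment vector lies in its interior, because no nonzero nonnegative polynomial has Gaussian mean zero. Convolution with the uniform law on a ball of radius $\beta$ acts on moment vectors by an invertible affine map, which tends to the identity as $\beta\to0$.

For small $\beta\le\sqrt k/40$, Carathéodory's theorem therefore gives a distribution on a set $\mathcal C$ of at most $\binom{2k}{k}\le4^k$ points whose convolution $A$ has Gaussian moments up to degree $k$. Thus $A$ is $m'$-hidden for some $m'$ with $m'+1\ge k/2$.

Let $f(y)=(\sqrt k/20-\mathrm{dist}(y,\mathcal C))_+$. This function is 1-Lipschitz, and it is at least $\sqrt k/40$ on the support of $A$. A ball of radius $r$ has Gaussian measure at most $(er^2/k)^{k/2}$, so $\mathbb E_{\gamma_k}f\le3^{-k}\sqrt k/20$.

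Suppose that a reweighting learner has error $\xi\le\varepsilon\sqrt k/160$ on $\gamma_d$. Mark each of its $n$ inputs independently with probability $\varepsilon$. Fill the marked positions with samples from the distribution under test, and the others with fresh Gaussians. Let $Z$ be the total weight that the learner assigns to marked positions.

Under $\gamma_d$, the marks are independent of the input, so $\mathbb EZ=\varepsilon$. Under $A_U$, the input is a corrupted Gaussian sample. With probability $1-o(1)$,
$$Z\le\frac{40}{\sqrt k}\big(\mathbb E_{\gamma_k}f+\xi\big)\le2\cdot3^{-k}+\frac\varepsilon4\le\frac\varepsilon2.$$
Averaging $O(\varepsilon^{-2})$ repetitions gives a test with $O_\varepsilon(d^{k/3})$ samples, a contradiction. ∎

### B.5 The hypothesis in the SQ model

This argument follows Feldman et al. (2017) and Diakonikolas et al. (2017). Let $A$ be $m$-hidden, and put $D_U=dA_U/d\gamma_d-1$ and $\chi^2=\|D_U\|^2_{L^2(\gamma_d)}$. The Hermite expansion of $D_U$ starts at degree $2m+2$, so
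$$|\langle D_U,D_V\rangle|\le\chi^2\|UV^\top\|_{\rm op}^{2m+2}.$$
For independent uniform $U,V$, the right side is at most $\chi^2d^{-(m+1)+\eta/2}$, except with probability $\exp(-d^{\Omega(1)})$.

Fix a query $q$ with $|q|\le1$ and a tolerance $\tau\ge d^{-(m+1-\eta)/2}$. Let $p$ be the probability over $U$ that $|\langle q,D_U\rangle|>\tau$. Averaging $\pm D_U$ over this event and applying Cauchy–Schwarz gives
$$p^2\tau^2\le\chi^2p^2d^{-(m+1)+\eta/2}+\exp(-d^{\Omega(1)}).$$
Hence $p\le\exp(-d^{\Omega(1)})$. An oracle may therefore answer as if the distribution were $\gamma_d$, and any SQ test of this tolerance needs $\exp(d^{\Omega(1)})$ queries. ∎
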